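# A HELLY THEOREM FOR PROBABILITY CONSTRAINTS ON RANDOM CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Ioffe and Yudin [1] study decision rules $x(\omega)$ that must fall in given random sets with prescribed probabilities. For two constraints they decide consistency by an explicit inequality. When there are many constraints, it is natural to ask whether they can be tested a few at a time. This note answers the question for convex sets in $\mathbb R^d$ over a nonatomic probability space. No bounded number of constraints suffices for an exact test, but a bounded number does suffice if each is tested with a safety margin. For margins $\varphi$ satisfying the regularity conditions (2) below, and $d\ge2$, that number is $d\int d\varepsilon/\varphi(\varepsilon)^2$ up to absolute constant factors. Its order for $d=1$ is also found, and is in general smaller.

I have not found this question in the literature. The fractional Helly theorem [2, 3] tests $d+1$ sets at a time and does not preserve the levels to within a small margin. The closest estimates are those for convex programs with sampled and discarded constraints [4, 5]; for recent developments see [6]. They count the possible sets of support constraints, which costs a logarithmic factor. For general compression schemes such a factor cannot be removed [7]. It is shown below that in the present problem the factor disappears for constant margins, and the integral measures what remains for variable ones.

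**1°.** Let $(\Omega,\mathcal F,P)$ be a complete nonatomic probability space. Let $G_1(\omega),\dots,G_n(\omega)\subset\mathbb R^d$ be nonempty convex sets with $\mathcal F\otimes\mathcal B(\mathbb R^d)$-measurable graphs. No independence is assumed. We write the constraints $P\{x(\omega)\in G_i(\omega)\}\ge\alpha_i$ of [1] in terms of the *risks* $\varepsilon_i=1-\alpha_i$:

$$P\{x(\omega)\notin G_i(\omega)\}\le\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

A system of constraints is *consistent* if some measurable $x(\omega)$ satisfies it. Expectation in $\omega$ is denoted by $M$, and expectation over auxiliary random choices by $E$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $0<2a\le b\le1$. A function $\varphi$ on $[a,b]$ is called a *margin* if

$$\varphi(\varepsilon)\ \text{is nondecreasing},\qquad \varphi(\varepsilon)/\sqrt\varepsilon\ \text{is nonincreasing},\qquad\varphi(a)=a. \tag{2}$$

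In particular, $a\le\varphi(\varepsilon)\le\sqrt{a\varepsilon}\le\varepsilon$.

**Problem.** Find the least integer $k=h_d(\varphi)$ with the following property, for all $n$, all spaces and sets as above, and all $\varepsilon_i\in[a,b]$. If every subsystem of at most $k$ constraints is consistent with the reduced risks $\varepsilon_i-\varphi(\varepsilon_i)$, then system (1) is consistent.

**Theorem 1.** *For every $d\ge2$ and every margin $\varphi$,*

$$c\,d\int_a^b\frac{d\varepsilon}{\varphi(\varepsilon)^2}\ \le\ h_d(\varphi)\ \le\ C\,d\int_a^b\frac{d\varepsilon}{\varphi(\varepsilon)^2}.$$

*The upper bound also holds for $d=1$.*

**Theorem 2.** *For every margin $\varphi$,*

$$c\,\frac b{\varphi(b)^2}\le h_1(\varphi)\le C\,\frac b{\varphi(b)^2}.$$

The table gives the resulting orders in four cases. In the last row $\Lambda=\ln(e/a)$.

| | $\varphi(\varepsilon)$ | risks | $h_1$ | $h_d$, $d\ge2$ |
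|---|---|---|---|---|
| (I) | $\delta$ | $[\delta,1]$ | $1/\delta^2$ | $d/\delta^2$ |
| (II) | $\delta$ | $[\delta,b]$ | $b/\delta^2$ | $db/\delta^2$ |
| (III) | $\sqrt{a\varepsilon}$ | $[a,1]$ | $1/a$ | $(d/a)\ln(1/a)$ |
| (IV) | $\sqrt{a\varepsilon\ln(e/\varepsilon)/\Lambda}$ | $[a,1]$ | $\Lambda/a$ | $(d\Lambda/a)\ln\Lambda$ |

Letting $\delta\to0$ in (I) shows that there is no Helly theorem without a margin, even on the line. The margin in (IV) equals $\sqrt{d\varepsilon\ln(e/\varepsilon)/k_0}$ with $k_0=d\Lambda/a$. This is the familiar error of a sample of size $k_0$ for a class of Vapnik–Chervonenkis dimension $d$. Nevertheless, for $d\ge2$ the subsystems must be larger than $k_0$ by a factor of order $\ln\ln(e/a)$.

Throughout we put

$$g(\varepsilon)=\frac{\varepsilon}{\varphi(\varepsilon)^2},\qquad I=\int_a^b\frac{d\varepsilon}{\varphi(\varepsilon)^2}=\int_a^bg(\varepsilon)\frac{d\varepsilon}{\varepsilon},\qquad\varphi_i=\varphi(\varepsilon_i).$$

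By (2), the functions $g(\varepsilon)$ and $\varepsilon/\varphi(\varepsilon)$ are nondecreasing, and

$$\frac1a\le g(b)\le2I,\qquad\frac{\ln(b/a)}a\le I\le\frac b{a^2}. \tag{3}$$

**2°.** Write $V(x)=\{i:x\notin G_i\}$ for the set of constraints violated at $x$. The first lemma is the standard duality behind the formulas of [1].

**Lemma 1.** *The risk vectors for which (1) is consistent form a closed convex set. It is described by the inequalities*

$$M\min_x\sum_{i\in V(x)}\lambda_i\le\sum_i\lambda_i\varepsilon_i\qquad\text{for all }\lambda\in\mathbb R^n_+. \tag{4}$$

*Proof.* By the measurable projection and selection theorems [8, Ch. III], each event $\bigcap_{i\in T}G_i\ne\emptyset$ is measurable, and on it the intersection has a measurable selection. Call the family $\mathcal T$ of all $T$ with nonempty intersection the *situation* at $\omega$, and let $p_{\mathcal T}$ be its probability. Since $P$ is nonatomic, each situation can be divided among the sets $T\in\mathcal T$ in any proportions. Hence the consistent risk vectors form the polyhedron

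$$\sum_{\mathcal T}p_{\mathcal T}\operatorname{conv}\{\mathbf 1-\mathbf 1_T:T\in\mathcal T\}+\mathbb R_+^n.$$

The separation theorem gives (4). ∎

Now fix closed convex sets $G_1,\dots,G_N\subset\mathbb R^d$. When $\bigcap_{i\in T}G_i\ne\emptyset$, let $x_T$ be its point of least Euclidean norm, with $x_\emptyset=0$. Let $\mathcal X$ be the finite set of all the points $x_T$.

Each such $T$ contains a *basis*: a set $B$ with $|B|\le d$ such that $x_{T'}=x_T$ whenever $B\subset T'\subset T$. If $x_T=0$, take $B=\emptyset$. Otherwise apply Helly's theorem to the sets $G_i$, $i\in T$, together with the open ball $\{|x|<|x_T|\}$. We fix one basis for each $T$.

Let $0<p_i\le1/2$, and let the random set $R$ contain each $i$ independently with probability $p_i$. Denote by $Q(y)$ the probability that $x_R$ exists and equals $y$. Thus $\sum_yQ(y)\le1$.

For $x\in\mathcal X$ and $K\ge1$, let $R_K$ contain each $i\notin V(x)$ independently with probability $\min(1,Kp_i)$, and no $i\in V(x)$. We call the random point $Y=x_{R_K}$ a *$K$-approximation* of $x$.

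**Lemma 2.** *If $Kp_i\ge1$ for all $i$, then $Y=x$. In general,*

$$\Pr\{Y=y\}\le K^d\exp\Big(2\sum_{i\in V(x)}p_i\Big)Q(y), \tag{5}$$

$$E\sum_{i\in V(Y)\setminus V(x)}p_i\le\frac dK. \tag{6}$$

The argument for (5) is that of Clarkson and Shor [9], and (6) is a form of the sampling lemma [10].

*Proof.* If all $Kp_i\ge1$, then $R_K$ consists of all constraints satisfied at $x$. Since $x\in\mathcal X$, this gives $Y=x$.

For (5), keep each $i\in R_K$ independently with probability $p_i/\min(1,Kp_i)\ge1/K$, and add each $i\in V(x)$ independently with probability $p_i$. The resulting set has the law of $R$. Given $R_K$, its basis is kept and nothing is added with probability at least

$$K^{-d}\prod_{i\in V(x)}(1-p_i)\ge K^{-d}\exp\Big(-2\sum_{i\in V(x)}p_i\Big).$$

In that event $x_R=Y$, which proves (5).

For (6), let $i\notin V(x)$. If $Kp_i\ge1$, then $i\notin V(Y)$. Otherwise, $i\in V(Y)$ implies $x_{R_K\setminus\{i\}}\notin G_i$. The latter event is independent of $\{i\in R_K\}$, and the two together force $i$ into the basis of $R_K$. So $Kp_i\Pr\{i\in V(Y)\}$ is at most the probability that $i$ belongs to that basis. Summing over $i$ gives (6). ∎

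**3°.** The upper bounds will be obtained by repeatedly halving a violated inequality (4), as is customary in discrepancy theory [11]. Fix $\omega$. For a list $J$ of $N$ indices, repetitions allowed, and $0\le t\le1$, put

$$\Phi_J(t)=\min_x\frac1N\sum_{i\in J:\ x\notin G_i}\Big(\frac1{\varphi_i}+\frac t{\varepsilon_i}\Big).$$

For even $N$, divide $J$ into consecutive pairs and keep one entry of each pair by independent fair choices. Call the resulting list $J'$. Let $H=dI$; when $d=1$ we also allow $H=g(b)$.

**Lemma 3.** *There is an absolute constant $C_0\ge3$ with the following property. If $\theta=C_0\sqrt{H/N}$, $t\ge0$ and $t+\theta\le1$, then*

$$E\,\Phi_{J'}(t+\theta)\ge\Phi_J(t)-\theta.$$

*Proof.* Number the entries of $J$ as $1,\dots,N$. The minima depend only on which subfamilies intersect. Choose a point in each nonempty intersection, and replace each $G_i$ by the convex hull of the chosen points that it contains. We may therefore assume that the sets are compact. The minima are then attained on $\mathcal X$, because replacing $x$ by $x_T$, where $T$ is the complement of $V(x)$, can only shrink $V(x)$.

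Let $f(x)$ be the function minimized in $\Phi_J(t)$. Let $\sigma_i=-1$ if entry $i$ is kept and $\sigma_i=1$ otherwise. Put

$$D(x)=f(x)-\min f,\qquad u(x)=\frac1N\sum_{i\in V(x)}\frac1{\varepsilon_i},\qquad Z(x)=\frac1N\sum_{i\in V(x)}\sigma_iw_i,$$

where $w_i=1/\varphi_i+(t+\theta)/\varepsilon_i\le2/\varphi_i$. The function minimized in $\Phi_{J'}(t+\theta)$ is $f+\theta u-Z$. So we must prove

$$E\max_{x\in\mathcal X}\,[Z(x)-D(x)-\theta u(x)]\le\theta. \tag{7}$$

*The case $d=1$, $H=g(b)$.* Divide $V(x)$ into four parts, according to the parity of $i$ and the side of $x$ on which the interval $G_i$ lies. As $x$ varies, each part runs through initial segments of a fixed ordering, along which the signs are independent. For $s=N\theta/(2g(b))$,

$$E\exp\frac{s\sigma_iw_i}N\le\exp\frac{2s^2g(b)}{N^2\varepsilon_i}=\exp\frac{s\theta}{N\varepsilon_i}.$$

By the maximal inequality for nonnegative supermartingales, the greatest contribution of one part to $Z-\theta u$ exceeds $v\ge0$ with probability at most $e^{-sv}$. Since $D\ge0$, the left side of (7) is at most $4/s=8g(b)/(N\theta)\le\theta$.

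*The case $H=dI$.* We use chaining with a change of measure at each step, a device found in [12]. Put

$$\kappa=dI/N\le1/9,\qquad p_i=\frac d{N\varepsilon_i}.$$

By (3), $N\ge2d/a$, so $p_i\le1/2$. Also $\sum_{i\in V(x)}p_i=d\,u(x)$.

a) *Two-sided approximation.* Let $Y$ be a $K$-approximation of $x$, and put $\rho=b/\varphi(b)$. The weight of entry $i$ in $f$ lies between $1/(N\varphi_i)$ and $2\rho/(N\varepsilon_i)$. By (6), the expected weight of $V(Y)\setminus V(x)$ is at most $2\rho/K$.

Lemma 2 says nothing about the opposite difference. However, $f(Y)\ge f(x)-D(x)$, so the weight of $V(x)\setminus V(Y)$ exceeds that of $V(Y)\setminus V(x)$ by at most $D(x)$. Therefore

$$E\,\frac1N\sum_{i\in V(x)\triangle V(Y)}\frac1{\varphi_i}\le\frac{4\rho}K+D(x). \tag{8}$$

b) *The scales.* Put $K_j=2^{2^j}$ and $A_j=\{i:\varepsilon_i>b/K_j\}$ for $j\ge0$, and $A_{-1}=\emptyset$. Let $\ell$ be the first index with $K_\ell\ge Nb/d$. Since $Nb/d\ge2b/a\ge4$, we have $\ell\ge1$, and $A_\ell$ contains all entries.

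Moreover, $2^\ell\le2\log_2(Nb/d)$ and $Nb/d=Ib/\kappa\le(b/a)^2/\kappa$. Hence (3) gives

$$2^\ell/a\le CI\ln(e/\kappa)\le CI/\sqrt\kappa. \tag{9}$$

Put $g_0=g(b)$. For $j\ge1$ put $g_j=g(b/K_{j-1})$ if $b/K_{j-1}\ge a$, and $g_j=0$ otherwise. Then $g(\varepsilon_i)\le g_j$ on $A_j\setminus A_{j-1}$. If $j\ge2$ and $g_j\ne0$, the interval $[b/K_{j-1},b/K_{j-2}]$ contributes at least $2^{j-2}g_j\ln2$ to $I$. Together with $g_0+2g_1\le6I$, this gives

$$\sum_j2^jg_j\le12I. \tag{10}$$

c) *The chain.* Fix $x\in\mathcal X$. For $0\le j\le\ell$ let $Y_j$ be a $K_{j+1}$-approximation of $x$. Take these points independent of one another and of the signs. By Lemma 2, $Y_\ell=x$. Put

$$\chi_j=\mathbf 1_{V(Y_j)\cap A_j}-\mathbf 1_{V(Y_{j-1})\cap A_{j-1}},$$

where the second term is absent for $j=0$, and put

$$Z_j=\frac1N\sum_i\sigma_iw_i\chi_j(i),\qquad W_j=\frac4{N^2}\sum_i\frac{\chi_j(i)^2}{\varphi_i^2}.$$

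Then $Z(x)=\sum_jZ_j$. Apply the inequality $\cosh(v-v')\le\exp(v^2+v'^2)$ to each pair of entries. For fixed values of $Y_j,Y_{j-1}$ and every real $s$, it gives

$$E_\sigma\exp(sZ_j-s^2W_j)\le1. \tag{11}$$

If $\chi_j(i)\ne0$, then either $i\in V(x)\cap(A_j\setminus A_{j-1})$, or $i\in A_j$ and $i$ belongs to one of $V(x)\triangle V(Y_j)$, $V(x)\triangle V(Y_{j-1})$. On $A_j$ we have both $1/\varphi_i\le\sqrt{K_j}/\varphi(b)$ and $1/\varphi_i\le1/a$.

Let $u_j(x)$ be the part of $u(x)$ coming from $A_j\setminus A_{j-1}$. From (8) and $\rho/\varphi(b)=g(b)\le2I$ we obtain

$$E_YW_j\le\frac4N\Big[g_ju_j(x)+16IK_j^{-1/2}+\frac{2D(x)}a\Big]. \tag{12}$$

Choose the following numbers, which do not depend on $x$:

$$\tau_j=\frac1N\Big[\frac{g_j+IK_j^{-1/4}}{\sqrt\kappa}+\frac{32\cdot2^{(\ell-j)/2}}a\Big].$$

Divide each of the three terms of (12) by the corresponding term of $\tau_j$. Since $\sum_{r\ge0}2^{-r/2}<4$, we get the first inequality below. The second follows from (9) and (10):

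$$\sum_{j=0}^\ell\frac{E_YW_j}{\tau_j}\le C\sqrt\kappa\,(1+u(x))+D(x),\qquad d\sum_{j=0}^\ell2^j\tau_j\le C\sqrt\kappa. \tag{13}$$

d) *The change of measure.* Regard $Z_j$ and $W_j$ as functions of the values $y,y'$ of $Y_j,Y_{j-1}$, and put

$$U_j=\sum_{y,y'\in\mathcal X}Q(y)Q(y')\exp\big(Z_j/\tau_j-W_j/\tau_j^2\big),$$

with a single sum for $j=0$. The positive random variable $U_j$ does not depend on $x$. By (11) and Jensen's inequality, $E_\sigma\ln U_j\le0$.

By (5), the law of $(Y_j,Y_{j-1})$ is at most $\exp[4d\,2^j(1+u(x))]$ times $Q\otimes Q$. The same bound holds for the law of $Y_0$ relative to $Q$. For every choice of signs, Jensen's inequality now gives

$$E_YZ_j\le\frac{E_YW_j}{\tau_j}+4d\,2^j\tau_j(1+u(x))+\tau_j\ln U_j.$$

Sum over $j$ and use (13). For all $x\in\mathcal X$ simultaneously,

$$Z(x)\le D(x)+C\sqrt\kappa\,(1+u(x))+\sum_j\tau_j\ln U_j.$$

Here $C$ does not depend on $C_0$. Taking $C_0\ge C$ and averaging over the signs proves (7). ∎

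*Proof of the upper bounds in Theorems 1 and 2.* Put $k=\lceil100C_0^2H\rceil$; note that $H\ge1$ by (3). Suppose that every subsystem of at most $k$ constraints is consistent with the reduced risks, but that (1) is inconsistent.

Then (4) fails for some $\lambda$. After scaling and a small perturbation, we may assume that $\lambda_i\varphi_i=n_i/N$, where the $n_i$ are nonnegative integers with sum $N=2^\nu k$. Let $J$ list each index $i$ exactly $n_i$ times. Write $\psi(J)$ for the average of $\varepsilon_i/\varphi_i$ over a list. The failure of (4) reads

$$\psi(J)<M\Phi_J(0).$$

Halve $J$ at random $\nu$ times, independently of $\omega$, to obtain a list $J^*$ of length $k$. Then $E\psi(J^*)=\psi(J)$. Lemma 3 gives, for every $\omega$,

$$E\,\Phi_{J^*}(\Theta)\ge\Phi_J(0)-\Theta,\qquad\Theta=\sum_{r=1}^{\nu}C_0\sqrt{\frac H{2^rk}}<\frac14.$$

On the other hand, the constraints listed in $J^*$ are consistent with the reduced risks. Hence

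$$M\Phi_{J^*}(\Theta)\le\frac1k\sum_{i\in J^*}\Big(\frac1{\varphi_i}+\frac\Theta{\varepsilon_i}\Big)(\varepsilon_i-\varphi_i)\le\psi(J^*)-1+\Theta.$$

Averaging over $J^*$ yields $2\Theta>1$, a contradiction. ∎

**4°.** The lower bounds use the fact that a small subsystem can reduce its risks by following a majority vote.

**Lemma 4.** *Suppose each of $k\ge1$ voters independently votes with probability $q>0$, choosing uniformly one of $m$ questions and one of the answers $0,1$. Decide each question by majority, with ties resolved as $0$. The probability that a given voter votes and loses is at most*

$$\frac q2\Big[1-(1+3qk/m)^{-1/2}\Big].$$

*Proof.* Put $\mu=qk/m$, and let $\xi$ be the difference between the two vote counts on one question. Then $E\xi^2=\mu$ and $E\xi^4\le\mu+3\mu^2$. Hölder's inequality gives $E|\xi|\ge\mu/\sqrt{1+3\mu}$. The expected number of losing votes is $m(\mu-E|\xi|)/2$, and the voters are interchangeable. ∎

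The random examples below have a common form. There are finitely many *types* $t$, with $n$ constraints of each type, all of risk $\varepsilon_t$. First one of finitely many *states* is drawn. Given the state, the sets are independent, and the sets of type $t$ are copies of a random set $G^{(t)}$ with finitely many values. All this can be realized on $[0,1]$.

Apply Lemma 1 with weight $\lambda_t/n$ on each constraint of type $t$. By the law of large numbers, the system is inconsistent for large $n$ whenever

$$M\min_x\sum_t\lambda_tP\{x\notin G^{(t)}\mid\text{state}\}>\sum_t\lambda_t\varepsilon_t. \tag{14}$$

We may allow $G^{(t)}=\emptyset$. To restore nonemptiness, replace the empty set by a singleton, using a different point for each constraint. This lowers the left side of (4) by at most $\max_t\lambda_t/n$, and it does not harm the consistency of any subsystem.

**Lemma 5.** *For every $d\ge1$, $\ h_d(\varphi)\ge d\,g(b)/240$.*

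*Proof.* Suppose first that $a\ge1/8$, so that $g(b)\le64$. Take $n>2d$ fixed hyperplanes in general position, all with risk $a\le1/2$. Any $d$ of them are consistent with risk $0$. But every point misses more than half of them, so the whole system is inconsistent. Thus $h_d(\varphi)>d$.

Now let $a<1/8$. Put $\varepsilon=\min(b,1/4)\ge2a$ and $r=\varphi(\varepsilon)/\varepsilon$. Then

$$r^2\le1/2,\qquad\varepsilon g(\varepsilon)=r^{-2},\qquad g(\varepsilon)\ge g(b)/4.$$

Use one state and one type, of risk $\varepsilon$. Put $q=2\varepsilon+\varphi(\varepsilon)/2\le5\varepsilon/2$. With probability $q$ the set is $\{x:x_j=s\}$, where $j\in\{1,\dots,d\}$ and $s\in\{0,1\}$ are uniform. Otherwise it is $\mathbb R^d$. Every fixed point misses this set with probability at least $q/2>\varepsilon$, so (14) holds.

For a subsystem of $k\le d\,g(\varepsilon)/60$ constraints, choose each coordinate by majority. We have

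$$1+3qk/d\le\Big(\frac12+\frac18\Big)r^{-2}\le\frac{16}{25r^2}.$$

By Lemma 4, each risk is at most $q/2-5r\varepsilon/4=\varepsilon-\varphi(\varepsilon)$. Hence $h_d(\varphi)>d\,g(\varepsilon)/60$. ∎

This completes the proof of Theorem 2.

**5°.** For $d\ge2$ we make each scale of risk vote on its own binary digit of a point in the plane. (Binary digits are also used, in a different construction, in [7].) We then link the scales so that a subsystem can detect the inconsistency only by sampling most of them heavily.

Put $\varepsilon_t=64^{-t}b/4$ for $t\ge0$. Let $1,\dots,L$ be the positive indices for which $\varepsilon_t\ge256a$, and put

$$\Gamma=\sum_{t=1}^Lg(\varepsilon_t).$$

The interval $[\varepsilon_{t+1},\varepsilon_t]$, $1\le t\le L$, contributes at most $g(\varepsilon_t)\ln64$ to $I$. The rest of $[a,b]$ has logarithmic length at most $2\ln256$. Hence

$$I\le5\Gamma+12g(b). \tag{15}$$

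By (15) and Lemma 5, the lower bound in Theorem 1 follows from the next lemma.

**Lemma 6.** *If $d\ge2$, $m=\lfloor d/2\rfloor$ and $L\ge1$, then $h_d(\varphi)>m\Gamma/4096$.*

*Proof.* We use types $t=0,\dots,L$, of risks $\varepsilon_t$. Put $r_t=\varphi_t/\varepsilon_t$. By (2),

$$8^tr_0\le r_t\le1/16. \tag{16}$$

Put $\lambda_0=1/\varphi_0$ and $e_0=\varepsilon_0-2\varphi_0$. For $1\le t\le L$ put

$$\pi_t=g(\varepsilon_t)/\Gamma,\qquad\lambda_t=\pi_t/\varphi_t,\qquad e_t=\varepsilon_t-\varphi_t.$$

a) *The planar sets.* Call the points $(z,z^2)$, $z=0,\dots,2^L-1$, *leaves*, and write each $z$ with $L$ binary digits. A *$t$-cell* is the convex hull of the leaves with prescribed first $t$ digits. Let $F_{t,s}$ be the convex hull of the leaves whose $t$-th digit is $s$.

The leaves of a cell are consecutive on the parabola, so a line strictly separates them from all other leaves. Consequently the $2^t$ cells of order $t$ are disjoint, and each of them lies in one of $F_{t,0},F_{t,1}$ and misses the other.

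Let $x^{(1)},\dots,x^{(m)}$ be the projections of $x\in\mathbb R^d$ on $m$ disjoint pairs of coordinates.

b) *The states.* State $0$ has probability $1/2$. In it the sets are drawn as follows, with $j$, $s$ and the cell chosen uniformly.

- A set of type $t\ge1$ equals $\{x:x^{(j)}\in F_{t,s}\}$ with probability $4e_t$, and $\mathbb R^d$ otherwise.
- A set of type $0$ requires $x^{(j)}$ to lie in a random $t$-cell with probability $\beta_t=2\cdot4^{-t}\varepsilon_0$, for each $t=1,\dots,L$. It is empty with probability $\beta=2e_0-\sum_t\beta_t(1-2^{-t})$, and equals $\mathbb R^d$ otherwise.

These probabilities are admissible, since $\sum_t\beta_t\le2\varepsilon_0/3$ and $7\varepsilon_0/8\le e_0\le\varepsilon_0\le1/4$.

Fix two distinct points $x',x''$. State $t$, for $1\le t\le L$, has probability $\gamma_t=4(\pi_t\varphi_0+\varphi_t)$. In it, a set of type $0$ equals $\{x'\}$ with probability $4\pi_t\varphi_0/\gamma_t$, and a set of type $t$ equals $\{x''\}$ with probability $4\varphi_t/\gamma_t$. In all other cases the sets equal $\mathbb R^d$.

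By (16), $\sum_t\gamma_t<1/2$. The remaining probability goes to a state in which all sets equal $\mathbb R^d$.

c) *The whole system is inconsistent.* Let $\eta_t(x)$ be the fraction of indices $j$ for which $x^{(j)}$ lies in no $t$-cell. In state $0$, the point $x$ misses a set of type $0$ with probability

$$2e_0+\sum_{t\ge1}\beta_t2^{-t}\eta_t(x), \tag{17}$$

and a set of type $t\ge1$ with probability at least $2e_t(1-\eta_t(x))$. By (16),

$$\lambda_0\beta_t2^{-t}=\frac2{8^tr_0}\ge\frac2{r_t}\ge2\lambda_te_t.$$

Thus nothing is gained by leaving the cells, and state $0$ contributes at least $\sum_{t\ge0}\lambda_te_t$ to the left side of (14).

In state $t\ge1$, every point differs from $x'$ or from $x''$. In either case the contribution is at least $4\pi_t$. The left side of (14) is therefore at least

$$\sum_{t\ge0}\lambda_te_t+4=\sum_{t\ge0}\lambda_t\varepsilon_t+1.$$

So the system is inconsistent for large $n$.

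d) *Small subsystems are consistent with the reduced risks.* Take at most $m\Gamma/4096$ constraints, of which $k_t$ have type $t$. Call a type $t\ge1$ *heavy* if $k_t>m\,g(\varepsilon_t)/1024$, and *light* otherwise. The sum of $\pi_t$ over the heavy types is at most $1/4$.

In state $0$, regard each chosen set $\{x:x^{(j)}\in F_{t,s}\}$ of type $t\ge1$ as a vote that the $t$-th digit in plane $j$ should be $s$. Let $x^{(j)}$ be the leaf whose digits win these votes. In state $t\ge1$, take $x=x''$ if $t$ is heavy and $x=x'$ if $t$ is light. In the remaining state take any fixed point.

The point chosen in state $0$ has all $\eta_t(x)=0$ and does not depend on the sets of type $0$. By (17), each constraint of type $0$ has risk at most

$$e_0+4\varphi_0\sum_{t\text{ heavy}}\pi_t\le\varepsilon_0-\varphi_0.$$

A constraint of heavy type $t$ can be violated only in state $0$. By Lemma 4 with $q=4e_t$, its risk is at most $e_t$.

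For a light type, (16) gives

$$1+\frac{12e_tk_t}m\le\frac1{256r_t^2}+\frac3{256r_t^2}=\frac1{64r_t^2}.$$

By Lemma 4 its risk is at most $e_t(1-8r_t)+4\varphi_t$. This is at most $e_t$, because $e_t\ge\varepsilon_t/2$. All the reduced risks are thus respected. ∎

Theorem 1 is proved.

**6°.** We conclude with two consequences. The first concerns Problem II of [1], which is to minimize $P\{x(\omega)\in G_0(\omega)\}$ subject to $P\{x(\omega)\in G_i(\omega)\}\ge\alpha_i$, $i=1,\dots,n$. Let $S(\alpha)$ be its optimal value, equal to $+\infty$ if the constraints are inconsistent. Let $S_T(\alpha)$ be the value when only the constraints $i\in T$ are retained.

**Corollary 1.** *Suppose that $G_1,\dots,G_n$ and the complement of $G_0$ satisfy the assumptions of 1°. Let $\alpha\in[0,1]^n$, $0<\delta\le1/2$ and $k\ge Cd/\delta^2$. Then, whatever $n$ may be,*

$$S(\alpha-\delta\mathbf 1)-\delta\le\max_{|T|\le k}S_T(\alpha)\le S(\alpha).$$

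*Proof.* The right inequality is clear. For the left one, we may assume that the maximum $S^*$ is finite. Adjoin the constraint $P\{x(\omega)\in G_0(\omega)\}\le S^*$. The values $S_T$ are attained, by Lemma 1, so any $k$ constraints of the enlarged system are consistent. Increase all risks by $\delta$, omit the constraints whose risks now exceed $1$, and apply case (I). ∎

The second consequence bounds the bias of the least empirical risk of a convex chance constraint, with no logarithmic factor. It concerns the optimal value, whereas the estimates of [4, 5] also control the risk of the computed solution.

**Corollary 2.** *Let $G_1,G_2,\dots$ be independent copies of a random nonempty closed convex set $G\subset\mathbb R^d$. Put*

$$v_*=\inf_xP\{x\notin G\},\qquad v_k=M\min_x\frac1k\#\{i\le k:x\notin G_i\}.$$

*Then*

$$0\le v_*-v_k\le C\Big(\sqrt{\frac{d\,v_k}k}+\frac dk\Big).$$

*Proof.* The left inequality is clear. We may enlarge the probability space so that it is complete and nonatomic. For $k$ of the sets, the left side of (4) is a concave symmetric function of $\lambda$, so it is at most $v_k\sum_i\lambda_i$. Hence any $k$ constraints are consistent with the common risk $v_k$.

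Put $\delta=C_1(\sqrt{dv_k/k}+d/k)$ and $b=v_k+2\delta$. If $b>1$, then $v_*\le b$ and there is nothing more to prove. Otherwise, for a sufficiently large absolute constant $C_1$, case (II) gives $h_d(\varphi)\le k$. Any $n$ constraints are then consistent with risk $b$, so $v_n\le b$ for all $n$.

The minimum defining $v_n$ is attained at a point $x_B$ with $|B|\le d$. Given the sets indexed by a fixed $B$, the other sets miss $x_B$ independently, each with probability at least $v_*$. Hoeffding's inequality and a union bound over at most $(n+1)^d$ sets $B$ give $\liminf_nv_n\ge v_*$. Thus $v_*\le v_k+2\delta$. ∎
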